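\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\eu}{\mathrm{e}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{E}}

\title{\LARGE \bf A Network Monitoring Game with Insecure Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a zero-sum game in which an operator places $b_1$ sensors in a network whose components differ in criticality. The attacker disables up to $b_2$ sensor locations and targets any number of components, paying a cost (possibly zero) for each. We measure a monitoring strategy by its protection, the amount by which it lowers the worst-case loss, and write $\gamma=b_2/b_1$.
First, for $\gamma<1$ and an attacker who sees the sensors, we show that a new greedy rule attains a fraction $(1-\gamma)/2$ of the optimal protection. This holds for every monotone submodular objective. To our knowledge, it is the first constant factor for robust submodular maximization when a constant fraction of the chosen elements can be removed.
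Next, for simultaneous moves and any $\gamma$, we compute in polynomial time a mixed strategy that attains a fraction $(1-1/\eu)/(1+2\sqrt{\gamma}+5\gamma)$ of the equilibrium protection. A variant approaches $1-1/\eu$ as $\gamma\to0$ even if the attacker sees the sensors.
Finally, we show that the constant $1-1/\eu$ is optimal unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. If the Small Set Expansion Hypothesis also holds, then the order $1/\gamma$ is optimal for large $\gamma$, and the equilibrium protection itself cannot be estimated within any constant factor.
\end{abstract}

\section{Introduction}

Operators of water, gas and power networks rely on a small number of sensors to detect attacks. These sensors are themselves exposed. An attacker who can tamper with a component can often jam or spoof the devices that watch it. A placement that depends on a few well-positioned sensors may then be worthless, so the operator has to decide how much coverage to give up for redundancy.

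Game-theoretic models of sensor allocation usually set this issue aside. Dahan, Sela and Amin~\cite{dahan} built monitoring strategies from set covers and set packings. Milo\v{s}evi\'c, Dahan, Amin and Sandberg~\cite{source,journal} introduced heterogeneous criticality levels, and later work added imperfect detection~\cite{mccann,bahamondes}. In these models the attacker cannot act on the sensors. The authors of~\cite{source} proposed two extensions of their game: attacks on several components at once, and sensors that can be compromised. We study both together.

Compromised sensors have mainly been considered for fixed placements, under the name of robust submodular maximization~\cite{krause08}. There, one selects $b_1$ elements, and an adversary removes the $b_2$ of them that hurt most. Orlin, Schulz and Udwani~\cite{orlin} obtained the factor $1-1/\eu-\epsilon$ for constant $b_2$ and large $b_1$. They also obtained the asymptotic factor $0.387$ for $b_2=o(\sqrt{b_1})$, which Bogunovic et al.~\cite{bogunovic} extended to $b_2=o(b_1/\log^3 b_1)$. The algorithm of Tzoumas et al.~\cite{tzoumas} allows any $b_2$, but its guarantee depends on the curvature of the objective and is not a constant in general. We know of no earlier constant factor when $b_2$ is proportional to $b_1$.

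The standard tools for randomized monitoring do not apply either. Column generation~\cite{source} and the methods of~\cite{krause11,wilder} need a list of the attacker's actions or an algorithm for her best response. In our game that response includes the Minimum $k$-Union problem, for which the known approximation ratios are polynomial in the input size~\cite{cdm}. Thus, we cannot even evaluate a given placement. Our objectives are: (i)~To compute provably good monitoring strategies in spite of this; (ii)~To determine how the achievable guarantee depends on $\gamma=b_2/b_1$.

We make three contributions. Firstly, we order the nodes by a greedy rule that maximizes the minimum density of the selected set. For $\gamma<1$, the first $b_1$ nodes attain a fraction $(1-\gamma)/2$ of the optimum against an attacker who sees them (Theorem~\ref{thm:pure}). The result holds for every monotone submodular objective, and the order depends on neither budget. It improves on $0.387$ whenever $\gamma\le0.22$.

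Secondly, we combine a short prefix of this order with a convex quadratic program. For every network and all criticalities, attack costs and budgets, the resulting mixed strategy attains a fraction $(1-1/\eu)/(1+2\sqrt\gamma+5\gamma)$ of the equilibrium protection (Theorem~\ref{thm:mixed}). A variant approaches $1-1/\eu$ as $\gamma\to0$, in expectation, even if the attacker sees the realized placement (Theorem~\ref{thm:observed}). Hence, for monitoring objectives, an attacker who disables $o(b_1)$ sensors does not change the best polynomial-time approximation factor.

Finally, we prove conditional limits (Theorem~\ref{thm:hard}). If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the constant $1-1/\eu$ cannot be improved. Under the Small Set Expansion Hypothesis in addition, the order $1/\gamma$ is optimal, and the equilibrium protection cannot be estimated within a constant factor. Under the same assumptions, no constant factor is possible if attack costs are replaced by a hard cap on the number of targets.

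Several ingredients come from earlier work. Reserving part of the budget for a robust set is the approach of~\cite{orlin,bogunovic}; our choice of this set and its analysis are different. Minimum density is a classical quantity for submodular functions~\cite{fujishige}. Lemma~\ref{lem:qp} is an addition-robustness property in the sense of D\"utting et al.~\cite{dutting}, and its proof uses an auxiliary concave objective in the spirit of~\cite{dughmi,filmus}.

Section~\ref{sec:game} defines the game. Sections~\ref{sec:pure} and~\ref{sec:mixed} construct the pure and the mixed strategies. Section~\ref{sec:limits} states the hardness results, which are proved in the Appendix, and Section~\ref{sec:conclusion} concludes.

\section{Game Description}\label{sec:game}

We use the network model of~\cite{source}. It has a finite set of components $\C$ and a set $\V$ of $n$ nodes. A sensor at node $v$ monitors the set $E_v\subseteq\C$. We write $E_V=\cup_{v\in V}E_v$ and $\V_e=\{v\mid e\in E_v\}$. Component $e$ has a criticality $w_e\in(0,1]$ and an attack cost $c_e\in[0,w_e)$. A component with $c_e\ge w_e$ would never be worth attacking, so it can be omitted. All data are rational.

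The operator (P1) selects a placement $V\subseteq\V$ with $|V|\le b_1$. Simultaneously, the attacker (P2) selects any set of targets $T\subseteq\C$ and a set $D\subseteq\V$ with $|D|\le b_2$. Sensors located in $D$ do not work. The game is zero-sum, with loss
\begin{equation*}
l(V,T,D)=\sum_{e\in T\setminus E_{V\setminus D}}w_e-\sum_{e\in T}c_e .
\end{equation*}
If $b_2=0$ and all costs equal $\theta$, this game has value zero exactly when the game of~\cite{source} has value at most $\theta$. From now on, we assume $1\le b_1,b_2\le n$ and set
$$\gamma=b_2/b_1,\qquad \alpha=1-1/\eu .$$
Adding nodes with empty monitoring sets does not affect the game, and we do so whenever a construction needs more nodes.

Let $\omega_e=w_e-c_e$. Without sensors, the loss is $L_0=\sum_e\omega_e$. For a distribution $\sigma$ over sets of nodes, let $p_e(\sigma,D)$ be the probability that $e\in E_{V\setminus D}$ when $V\sim\sigma$. Targeting $e$ adds $\omega_e-w_ep_e(\sigma,D)$ to the expected loss, and P2 can do so exactly when this number is positive. Hence, the worst-case expected loss is $L_0-P(\sigma)$, where
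\begin{align*}
P(\sigma,D)&=\sum_{e\in\C}\min\{\omega_e,\,w_ep_e(\sigma,D)\},\\
P(\sigma)&=\min_{|D|\le b_2}P(\sigma,D).
\end{align*}
We call $P(\sigma)$ the \emph{protection} of $\sigma$, and denote by $P^*$ its maximum over the mixed strategies of P1. By the minimax theorem, the maximizers are the equilibrium strategies of P1, and the value of the game is $L_0-P^*$. Our guarantees concern protection. The loss itself admits no multiplicative approximation unless $\mathrm{P}=\mathrm{NP}$, since deciding whether it is zero includes the set cover problem.

We also consider an attacker who sees $V$ before acting. She targets exactly the components that are left unmonitored. The loss is then $L_0-Q(V)$, where
\begin{equation}\label{eqn:f}
f(V)=\sum_{e\in E_V}\omega_e,\qquad Q(V)=\min_{|D|\le b_2}f(V\setminus D).
\end{equation}
Maximizing $Q$ is the problem of~\cite{krause08,orlin}. We compare our placements with the stronger benchmark
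\begin{equation*}
Q^*=\max_{\sigma}\min_{|D|\le b_2}\Ex_{V\sim\sigma}f(V\setminus D)\ \ge\ \max_{|V|\le b_1}Q(V),
\end{equation*}
where $\sigma$ ranges over the mixed strategies of P1. Note that $Q^*$ equals $P^*$ for the game with criticalities $\omega_e$ and zero costs.

The function $f$ satisfies $f(\emptyset)=0$, is monotone, and is submodular: $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$. Equivalently, the gain $f(X\cup K)-f(X)$ from a set $K$ does not increase when $X$ is enlarged by nodes outside $K$.

\section{Pure Monitoring Strategies}\label{sec:pure}

This section uses only the three properties just listed. Thus, $f$ can be any function that has them, given by a value oracle, with $Q$ and $Q^*$ defined as above.

\subsection{The Density Order}

The usual greedy rule evaluates a node assuming that all earlier nodes work. If its first node monitors the whole network, it has no basis for choosing the others. We instead require every subset of the selected nodes to be useful by itself.

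\begin{definition}\label{def:core}
The \emph{density} of a nonempty set $X\subseteq\V$ is
$$d(X)=\min_{\emptyset\ne S\subseteq X}f(S)/|S|,$$
and $d(\emptyset)=\infty$. Let $B_0=\emptyset$. For $i\ge1$, let $B_i=B_{i-1}\cup\{v_i\}$, where $v_i$ maximizes $d(B_{i-1}\cup\{v\})$ over $v\notin B_{i-1}$. Ties are broken arbitrarily. We call $B_s$ the \emph{core} of size $s$.
\end{definition}

Cores can be computed in polynomial time. To find $d(X)$, start with $S=X$, set $\lambda=f(S)/|S|$, and minimize the submodular function $f(S')-\lambda|S'|$ over $S'\subseteq X$~\cite{gls}. If the minimum is zero, then $d(X)=\lambda$. Otherwise, repeat with a minimizer in place of $S$. This is Newton's method, in which $|S|$ strictly decreases. For the function in~\eqref{eqn:f}, each step is a minimum cut computation.

The next lemma is the basis of all our strategies. It shows that the nodes outside a core have little to add, even after part of the core has been disabled.

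\begin{lemma}\label{lem:core}
Let $s\ge1$, $B=B_s$ and $\mu=d(B)$. For all $D\subseteq B$ and $K\subseteq\V\setminus B$,
\begin{align}
f(B\setminus D)&\ge\mu\,(s-|D|),\label{eqn:core1}\\
f\big((B\setminus D)\cup K\big)-f(B\setminus D)&\le\mu\,(|D|+|K|).\label{eqn:core2}
\end{align}
\end{lemma}

\begin{proof}
Let $g(X)=f(X)-\mu|X|$. This function is submodular. By the definition of $\mu$, it is nonnegative on subsets of $B$, which gives~\eqref{eqn:core1}.

The sequence $d(B_0),d(B_1),\ldots$ is nonincreasing. Let $i\le s$ be the first index with $d(B_i)=\mu$, and take any $v\notin B$. Since $v$ was available at step $i$,
$$d(B_{i-1}\cup\{v\})\le\mu<d(B_{i-1}).$$
Hence, a set $X_v$ attaining $d(B_{i-1}\cup\{v\})$ must contain $v$. It satisfies $X_v\subseteq B\cup\{v\}$ and $g(X_v)\le0$.

We form the union of the sets $X_v$, $v\in K$, one at a time, starting from $\emptyset$. Suppose the current union $Y$ has $g(Y)\le0$, and $v$ is the next node. Then $Y\cap X_v\subseteq B$, so
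$$g(Y\cup X_v)\le g(Y)+g(X_v)-g(Y\cap X_v)\le0 .$$
The final union has the form $S\cup K$ with $S\subseteq B$. Therefore, $f(S\cup K)\le\mu(|S|+|K|)$. The left side of~\eqref{eqn:core2} is, by submodularity, at most
\begin{align*}
f\big((S\setminus D)\cup K\big)-f(S\setminus D)&\stackrel{(*)}{\le} f(S\cup K)-\mu|S\setminus D|\\
&\le\mu(|D|+|K|),
\end{align*}
where $(*)$ uses monotonicity and $S\setminus D\subseteq B$.
\end{proof}

\subsection{Performance of the Core}

We now let P1 spend her whole budget on a core.

\begin{theorem}\label{thm:pure}
Let $f$ be monotone and submodular with $f(\emptyset)=0$. For all $b_2<b_1\le n$,
$$Q(B_{b_1})\ge\frac{1-\gamma}{2}\,Q^* .$$
\end{theorem}

\begin{proof}
Let $B=B_{b_1}$ and $\mu=d(B)$. Choose $D\subseteq B$ with $|D|\le b_2$ and $f(B\setminus D)=Q(B)$. Every placement $V$ satisfies $V\setminus D\subseteq(B\setminus D)\cup(V\setminus B)$. Applying~\eqref{eqn:core2} with $K=V\setminus B$, we obtain
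$$f(V\setminus D)\le Q(B)+\mu(b_1+b_2).$$
The set $D$ does not depend on $V$, so the right side also bounds $Q^*$. By~\eqref{eqn:core1}, $\mu\le Q(B)/(b_1-b_2)$. Thus,
$$Q^*\le\Big(1+\frac{b_1+b_2}{b_1-b_2}\Big)Q(B)=\frac{2}{1-\gamma}\,Q(B),$$
as claimed.
\end{proof}

The proof refers to the best response of P2, but the algorithm never computes it. Moreover, Definition~\ref{def:core} involves neither budget. P1 can therefore install sensors one by one, without knowing how many of them P2 can disable.

The dependence on $\gamma$ is unavoidable for the benchmark $Q^*$. If $f(V)=|V|$, every placement has $Q(V)\le b_1-b_2$, while the uniform strategy shows $Q^*\ge b_1(1-b_2/n)$. Letting $n$ grow, we see that no pure strategy can guarantee more than $(1-\gamma)Q^*$.

\section{Mixed Monitoring Strategies}\label{sec:mixed}

We return to the function $f$ of~\eqref{eqn:f}. Randomization helps P1 in two ways. It hides the sensors, which is essential when $b_2\ge b_1$. It also deters attacks: P2 gains nothing from $e$ once its detection probability reaches
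$$\tau_e=\omega_e/w_e\in(0,1].$$
Our strategies occupy a core and randomize over the remaining nodes.

\subsection{Randomizing Outside the Core}

The additional sensors should complement the part of the core that survives, but P1 cannot compute which part this is. She therefore needs a single distribution that complements every possible part. Given a core $B\ne\V$ and an integer $b$ with $1\le b\le b_1$, consider
\begin{equation}\label{eqn:qp}
\begin{aligned}
&\underset{x\ge0,\;0\le u\le1}{\text{maximize}}&&\sum_{e\in\C}\omega_e\big(2u_e-u_e^2/2\big)\\
&\text{subject to}&&\tau_eu_e\le\sum_{v\in\V_e\setminus B}x_v,\quad\forall e\in\C,\\
&&&\sum_{v\in\V\setminus B}x_v=b .
\end{aligned}
\end{equation}
This convex quadratic program can be solved exactly in polynomial time~\cite{kozlov}. Let $(x,u)$ be a solution. Draw $b$ nodes independently, taking $v\notin B$ with probability $x_v/b$, and let $W$ be the set of nodes drawn. Then
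\begin{equation}\label{eqn:hit}
\Pr[e\in E_W]\ge1-\eu^{-\tau_eu_e}\ge\tau_e\big(1-\eu^{-u_e}\big).
\end{equation}
The first inequality uses $(1-z/b)^b\le\eu^{-z}$ for $0\le z\le b$, and the second uses the concavity of $1-\eu^{-z}$. For $D\subseteq\V$, define
$$\Psi(D)=f(B\setminus D)+\sum_{e\notin E_{B\setminus D}}\omega_e\big(1-\eu^{-u_e}\big).$$

\begin{lemma}\label{lem:qp}
If $|D|\le b_2$, then $\Psi(D)\ge\alpha\,(b/b_1)\,P^*$.
\end{lemma}

\begin{proof}
We first show that all $a,z\in[0,1]$ satisfy
\begin{align}
1-\alpha&\ge(2-a)(a-z)/\eu,\label{eqn:scalar1}\\
1-\eu^{-a}-\alpha z&\ge(2-a)(a-z)/\eu.\label{eqn:scalar2}
\end{align}
Inequality~\eqref{eqn:scalar1} follows from $a(2-a)\le1$. Both sides of~\eqref{eqn:scalar2} are affine in $z$, so we check the endpoints. For $z=0$, we have $1-\eu^{-a}\ge a-a^2/2\ge a(2-a)/\eu$. For $z=1$, the substitution $t=1-a$ turns~\eqref{eqn:scalar2} into $\eu^t\le1+t+t^2$, which holds on $[0,1]$.

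Let $\sigma^*$ be an equilibrium strategy of P1, and let $y_v$ be the probability that it occupies $v$. Define
$$\bar u_e=\frac{b}{b_1}\min\Big\{1,\ \frac{1}{\tau_e}\sum_{v\in\V_e\setminus B}y_v\Big\}.$$
Since $\sum_vy_v\le b_1$, we can increase the numbers $(b/b_1)y_v$, $v\notin B$, until they sum to $b$. Together with $\bar u$, they form a feasible point of~\eqref{eqn:qp}. The first-order optimality condition at $(x,u)$ gives
\begin{equation}\label{eqn:foc}
\sum_{e\in\C}\omega_e(2-u_e)(u_e-\bar u_e)\ge0 .
\end{equation}

If $e\notin E_{B\setminus D}$, then $D$ contains every node of $B$ that monitors $e$. In that case, $p_e(\sigma^*,D)\le\sum_{v\in\V_e\setminus B}y_v$. Since $P^*\le P(\sigma^*,D)$ and $w_e=\omega_e/\tau_e$, we get
\begin{equation}\label{eqn:bench}
\frac{b}{b_1}P^*\le\sum_{e\in E_{B\setminus D}}\omega_e+\sum_{e\notin E_{B\setminus D}}\omega_e\bar u_e .
\end{equation}
Now set $a=u_e$ and $z=\bar u_e$. Apply~\eqref{eqn:scalar1} to each $e\in E_{B\setminus D}$ and~\eqref{eqn:scalar2} to each remaining $e$, and sum with weights $\omega_e$. By~\eqref{eqn:foc}, $\Psi(D)$ is at least $\alpha$ times the right side of~\eqref{eqn:bench}.
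\end{proof}

\subsection{Simultaneous Moves}

Let $\hat\sigma$ be the following strategy.
\begin{enumerate}
\item Compute the core $B$ of size
$$s=b_2+\big\lceil\sqrt{b_2(b_1+b_2)}\big\rceil .$$
\item Solve~\eqref{eqn:qp} with $b=b_1$, and draw $W$.
\item Occupy a uniformly random subset of $B\cup W$ of size $\min\{b_1,|B\cup W|\}$.
\end{enumerate}
The core and the solution of~\eqref{eqn:qp} are computed once. Only the random draws are repeated from one day to the next.

\begin{theorem}\label{thm:mixed}
For every instance of the game, $\hat\sigma$ can be constructed and sampled in polynomial time, and
$$P(\hat\sigma)\ge\frac{1-1/\eu}{1+2\sqrt\gamma+5\gamma}\,P^* .$$
\end{theorem}

\begin{proof}
The running time was discussed above. Let $\mu=d(B)$, and let $\tilde\sigma$ be the distribution of $B\cup W$. Fix $D$ with $|D|\le b_2$, and put $K=D\setminus B$. We split the components into three groups.

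A component of $E_{B\setminus D}$ is always monitored under $\tilde\sigma$, so it contributes $\omega_e$ to $P(\tilde\sigma,D)$. For a component outside $E_{B\setminus D}\cup E_K$, no node of $\V_e\setminus B$ is disabled. By~\eqref{eqn:hit}, it contributes at least $\omega_e(1-\eu^{-u_e})$. The remaining components have total weight
$$\sum_{e\in E_K\setminus E_{B\setminus D}}\omega_e\stackrel{\eqref{eqn:core2}}{\le}\mu\big(|D\cap B|+|K|\big)\le\mu b_2 .$$
Hence, Lemma~\ref{lem:qp} and~\eqref{eqn:core1} give two bounds:
\begin{align*}
P(\tilde\sigma,D)&\ge\Psi(D)-\mu b_2\ge\alpha P^*-\mu b_2,\\
P(\tilde\sigma,D)&\ge f(B\setminus D)\ge\mu(s-b_2).
\end{align*}
Averaging them with weights $1-b_2/s$ and $b_2/s$ eliminates $\mu$:
$$P(\tilde\sigma,D)\ge\alpha\,(1-b_2/s)\,P^* .$$

Since $|B\cup W|\le s+b_1$, Step~3 keeps each node of $B\cup W$ with probability at least $b_1/(b_1+s)$. Every detection probability, and therefore $P(\cdot,D)$, retains at least this fraction of its value. We conclude that $P(\hat\sigma)\ge\alpha P^*/\kappa$, where, with $t=s-b_2$,
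$$\kappa=\frac{s}{t}\cdot\frac{b_1+s}{b_1}=1+2\gamma+\frac{t}{b_1}+\frac{b_2(1+\gamma)}{t}.$$
Finally, $t=\lceil b_1\sqrt{\gamma+\gamma^2}\rceil$ and $1/b_1\le\gamma$. Thus, $\kappa\le1+3\gamma+2\sqrt{\gamma+\gamma^2}\le1+2\sqrt\gamma+5\gamma$.
\end{proof}

The two bounds in the proof explain why $\hat\sigma$ works. If the density $\mu$ is large, the core is valuable whichever $b_2$ nodes are disabled. If $\mu$ is small, P2 achieves little outside the core, and Lemma~\ref{lem:qp} accounts for anything she does inside it.

\subsection{An Attacker Who Sees the Sensors}

For small $\gamma$, the placement need not be kept secret. Assume $\gamma<1$, and define
$$\eta=\big(\gamma\ln(\eu/\gamma)\big)^{1/4}.$$
Let $B$ be the core of size $s=\lceil\eta b_1\rceil$. Solve~\eqref{eqn:qp} with $b=b_1-s$ and with every $\tau_e$ replaced by $1$. Then draw $W$, and occupy $V=B\cup W$.

\begin{theorem}\label{thm:observed}
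If $\gamma<1$ and $\eta\le1/4$, then $|V|\le b_1$ and
$$\Ex\,Q(V)\ge(1-1/\eu)(1-3\eta)\,Q^* .$$
\end{theorem}

\begin{proof}
We have $1/b_1\le\gamma\le\eta^4$. Hence, $s>b_2$ and $b/b_1\ge1-\eta-\eta^4>0$. Clearly, $|V|\le s+b=b_1$.

Let $\mu=d(B)$. For each $A\subseteq B$ with $|A|\le b_2$, define
$$Z_A=\min_{K\subseteq W}\Big\{f\big((B\setminus A)\cup(W\setminus K)\big)+\mu|K|\Big\}.$$
Given an attack $D$, we can take $A=D\cap B$ and $K=D\cap W$. This shows
\begin{equation}\label{eqn:QZ}
Q(V)\ge\min_AZ_A-\mu b_2 .
\end{equation}
By submodularity and~\eqref{eqn:core2}, removing $K$ from $(B\setminus A)\cup W$ lowers $f$ by at most $\mu(b_2+|K|)$. Therefore, $Z_A\ge f((B\setminus A)\cup W)-\mu b_2$. We apply~\eqref{eqn:hit} and Lemma~\ref{lem:qp} to the game with criticalities $\omega_e$ and zero costs, and obtain
\begin{equation}\label{eqn:EZ}
\Ex Z_A\ge\alpha\,(b/b_1)\,Q^*-\mu b_2 .
\end{equation}

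Adding a node to $W$ raises $Z_A$ by an amount between $0$ and $\mu$. Thus, changing one of the $b$ independent draws changes $Z_A$ by at most $\mu$. The bounded differences inequality~\cite[Ch.~6]{blm} gives $\Ex\exp(\lambda(\Ex Z_A-Z_A))\le\exp(\lambda^2b\mu^2/8)$ for all $\lambda$. The number $N$ of sets $A$ is at most $(\eu s/b_2)^{b_2}\le(\eu/\gamma)^{b_2}$. By the maximal inequality for sub-Gaussian variables~\cite[Ch.~2]{blm},
\begin{equation}\label{eqn:max}
\Ex\max_A(\Ex Z_A-Z_A)\le\mu\sqrt{\frac{b\ln N}{2}}\le\frac{\mu b_1\eta^2}{\sqrt2}.
\end{equation}
Combining~\eqref{eqn:QZ}--\eqref{eqn:max} with $2b_2\le2b_1\eta^4\le b_1\eta^2/8$ yields
$$\Ex\,Q(V)\ge\alpha(1-\eta-\eta^4)\,Q^*-0.9\,\mu b_1\eta^2 .$$
On the other hand,~\eqref{eqn:core1} gives $Q(V)\ge\mu(s-b_2)\ge0.9\,\mu b_1\eta$ for every outcome. It follows that
$$(1+\eta)\,\Ex\,Q(V)\ge\alpha(1-\eta-\eta^4)\,Q^* .$$
Since $(1+\eta)(1-3\eta)\le1-\eta-\eta^4$, the proof is complete.
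\end{proof}

Theorem~\ref{thm:observed} is an asymptotic statement, and Theorem~\ref{thm:pure} gives the better bound unless $\gamma$ is very small. For weighted coverage objectives, it raises the factor $0.387$ of~\cite{orlin,bogunovic} to $1-1/\eu-o(1)$ on the whole range $b_2=o(b_1)$.

\section{Limits of Approximation}\label{sec:limits}

We say that an algorithm has \emph{ratio} $\rho$ if it runs in randomized polynomial time and outputs a placement whose distribution $\sigma$ satisfies $P(\sigma)\ge\rho P^*$. We abbreviate the Small Set Expansion Hypothesis~\cite{sse} by SSEH.

We also consider the \emph{capped game}, in which costs are zero and $|T|$ is bounded by a number given in the input. There, too, protection means the value of the game without sensors minus the worst-case expected loss.

\begin{theorem}\label{thm:hard}
Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and fix constants $\epsilon,\rho,\gamma_0>0$. The following hold even with zero attack costs.
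\begin{enumerate}
\item[(i)] No algorithm has ratio $1-1/\eu+\epsilon$ on all instances with $b_2=\lceil\gamma_0b_1\rceil$.
\end{enumerate}
If SSEH holds as well, then:
\begin{enumerate}
\item[(ii)] For every integer $h\ge20$, no algorithm has ratio $20/h$ on all instances with $\gamma\le h$.
\item[(iii)] The number $P^*$ cannot be approximated within a constant factor in polynomial time, even if $\gamma\le\gamma_0$.
\item[(iv)] No algorithm has ratio $\rho$ for the capped game, even if $\gamma\le\gamma_0$.
\end{enumerate}
\end{theorem}

Under these assumptions, parts (i) and (ii) show that Theorem~\ref{thm:mixed} has the optimal limit as $\gamma\to0$ and the optimal order as $\gamma\to\infty$. By part (iii), P1 can play within a constant factor of the optimum although she cannot estimate how much protection she obtains. Part (iv) is our reason for limiting the number of targets through costs.

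\section{Conclusion}\label{sec:conclusion}

We extended the monitoring game of~\cite{source} to an attacker who disables sensors and pays for each component she targets. A greedy order based on minimum density identifies nodes whose surviving part leaves little for other nodes to add. Using this order alone gives the factor $(1-\gamma)/2$ for robust submodular maximization. Adding one quadratic program gives mixed strategies whose guarantee tends to $1-1/\eu$ as $\gamma\to0$ and has order $1/\gamma$ for large $\gamma$. Both are optimal under the assumptions of Theorem~\ref{thm:hard}.

Our results provide strategies for the operator only, and they leave two questions open. The first is the exact optimal ratio for a fixed $\gamma>0$. The second is the optimal constant for general submodular objectives as $\gamma\to0$, which now lies between $1/2$ and $1-1/\eu$.

\section*{Appendix: Hardness Proofs}

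We use SSEH only through the following result of Manurangsi~\cite{manurangsi}. Under SSEH, for every $\varepsilon>0$, it is NP-hard to distinguish between two kinds of hypergraphs:
\begin{enumerate}
\item[(a)] The vertices can be split into two halves, each containing at least a fraction $1/2-\varepsilon$ of the hyperedges.
\item[(b)] Every set of at most half of the vertices contains at most a fraction $\varepsilon$ of the hyperedges.
\end{enumerate}
We first enlarge this gap by a product construction.

\begin{lemma}\label{lem:gap}
Assume SSEH, and fix $q=2^t$ with $t\ge3$ and $\delta\in(0,1/2]$. An instance consists of $M\ge q$ subsets $S_1,\ldots,S_M$ of an $M$-element universe. Let $r=\lceil M/(2q)\rceil$. It is NP-hard to distinguish the following cases.

\emph{Yes:} There are $q$ disjoint groups of $r$ indices such that the sets of each group cover at most $2M/q$ elements.

\emph{No:} Any $\delta M$ or more of the sets cover at least $M/2$ elements.
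\end{lemma}

\begin{proof}
Choose $\varepsilon<\delta/4^t$ such that $(1-2\varepsilon)^t\ge1/2$ and $(1+2\varepsilon)^t\le2$. Let $H$ be the set of hyperedges, which we may assume to be nonempty and at least two in number. Both the indices and the universe are $H^t$. We put $z\in S_a$ if the hyperedges $a_j$ and $z_j$ intersect for every $j\le t$.

In case (a), let $H_0$ and $H_1$ be the hyperedges inside the two halves. No member of $H_0$ meets a member of $H_1$. The $q$ products of $t$ factors, each equal to $H_0$ or $H_1$, are disjoint. Each has at least $(1/2-\varepsilon)^tM\ge M/(2q)$ indices and covers at most $(1/2+\varepsilon)^tM\le2M/q$ elements. This gives a Yes instance.

In case (b), any family of more than $\varepsilon|H|$ hyperedges covers more than half of the vertices. It therefore meets all but at most $\varepsilon|H|$ hyperedges. We show by induction on $t$ that, whenever $\varepsilon<\delta/4^t$, a set $X\subseteq H^t$ of uniform measure at least $\delta$ covers measure at least $1-\delta$.

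The case $t=0$ is trivial. For $t\ge1$, call $a\in H$ heavy if the slice $\{a'\mid(a,a')\in X\}$ has measure at least $\delta/2$. The heavy hyperedges have measure at least $\delta/2$. By induction with $\delta/4$, each heavy slice covers measure at least $1-\delta/4$ of $H^{t-1}$. By Markov's inequality, at least a fraction $1-\delta/2$ of the points $z'\in H^{t-1}$ are covered by at least half of the heavy slices. For such a point, the corresponding hyperedges have measure at least $\delta/4>\varepsilon$. Hence, $(z,z')$ is covered for at least a fraction $1-\varepsilon$ of all $z\in H$. The covered measure is at least $1-\delta/2-\varepsilon\ge1-\delta$.
\end{proof}

A monitoring algorithm reveals only where it puts its sensors. The next lemma, a minimax version of Ko's argument for selective sets~\cite{ko}, turns this information into a decision procedure.

\begin{lemma}\label{lem:select}
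Fix $h\ge2$. Suppose a randomized polynomial-time procedure takes $h$ instances from Lemma~\ref{lem:gap} with the same $M$, and outputs $\pi_1,\ldots,\pi_h\ge0$ with sum at most $1$. Suppose also that $\Ex\pi_i\ge2/h$ whenever instance $i$ is Yes and all the others are No. Then circuits of polynomial size distinguish Yes from No instances.
\end{lemma}

\begin{proof}
Fix $M$, and assume that a No instance exists, since otherwise the circuit is trivial. Consider a finite zero-sum game. The minimizer picks a position $i$ and No instances for the other positions. The maximizer picks a No instance to be inserted at position $i$. The payoff is $\Ex\pi_i$.

Given any mixed strategy of the maximizer, the minimizer can choose $i$ uniformly and draw the other instances independently from that same strategy. The resulting tuple is independent of $i$, so the payoff is at most $1/h$. By the minimax theorem, one mixed strategy of the minimizer has payoff at most $1/h$ against every No instance. If a Yes instance is inserted instead, its payoff is at least $2/h$.

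Draw $O(h^2M^2)$ independent samples of this strategy and of the random bits of the procedure. Accept an instance if the average of $\pi_i$ exceeds $3/(2h)$. By Hoeffding's inequality, the error probability is below $2^{-M^2}$ for each instance. There are at most $2^{M^2}$ instances, so some fixed choice of the samples is correct on all of them.
\end{proof}

We can now prove Theorem~\ref{thm:hard}.

\begin{proof}
\emph{(i)} We may assume $\alpha+\epsilon\le1$. Take a maximum coverage instance with budget $b_1$ and optimum $\mathrm{OPT}$, and give all components criticality $1$. Make $\lceil2b_2/\epsilon\rceil$ copies of the set of nodes. P1 can place an optimal solution in a uniformly random copy. Since $D$ touches at most $b_2$ copies, $P^*\ge(1-\epsilon/2)\mathrm{OPT}$.

An algorithm with ratio $\alpha+\epsilon$ would thus cover at least $(\alpha+\epsilon/2)\mathrm{OPT}$ components in expectation. The best of a constant number of runs would cover $(\alpha+\epsilon/4)\mathrm{OPT}$ with probability at least $2/3$. Achieving this factor is NP-hard~\cite{feige}, so $\mathrm{NP}\subseteq\mathrm{BPP}\subseteq\mathrm{P/poly}$.

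In the remaining parts, $h\ge2$ is an integer, $q\ge4h^2$ is a power of two, and $\delta=1/(4hq)$. Since $M\ge q$, we have $M/(2q)\le r\le M/q$.

\emph{(ii)} Given $h$ instances, build $h$ disjoint blocks. In each block, the elements are components of criticality $1$. Each set $S_j$ becomes a node that monitors $S_j$ and a private component of criticality $4h$. Dividing all criticalities by $4h$ brings them into $(0,1]$ without changing any ratio. Let $b_1=M$ and $b_2=hM-r$. Then $\gamma\le h$, and at least $r$ nodes survive every attack.

Suppose that instance $i$ is Yes and the others are No. Let P1 occupy block $i$ with probability $1/2$, and a uniformly random block otherwise. If at least $r/2$ nodes survive in block $i$, their private components give protection at least $hr$. If not, at least $r/(2h)\ge\delta M$ nodes survive in some No block. They give protection at least $M/(4h)\ge hr$. Hence, $P^*\ge hr$.

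An algorithm with ratio $20/h$ then obtains protection at least $20r$. P2 can disable everything except one of the $q$ groups of block $i$. If the algorithm puts $\xi$ sensors in this group in expectation, then
$$20r\le2M/q+4h\xi\le4r+4h\xi,$$
so $\xi\ge4r/h$. Summing over the groups, block $i$ receives at least $4qr/h\ge2b_1/h$ sensors in expectation. Let $\pi_j$ be the number of sensors in block $j$, divided by $b_1$. Lemmas~\ref{lem:gap} and~\ref{lem:select} now give $\mathrm{NP}\subseteq\mathrm{P/poly}$.

\emph{(iii)} Use one block, without private components. Let $b_2=M-r$ and $b_1=\lceil M\max\{1,1/\gamma_0\}\rceil$, adding empty nodes as needed. P1 can occupy the whole block, so $P^*$ is the smallest number of elements covered by $r$ sets. This is at most $2M/q$ for a Yes instance. It is at least $M/2$ for a No instance, because $r\ge\delta M$. The gap $q/4$ can be made arbitrarily large.

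\emph{(iv)} Choose $h\ge\max\{32/\rho,1/\gamma_0\}$. Let $b_1=2hM$ and $b_2=\lfloor2M/q\rfloor$, so that $\gamma\le\gamma_0$. Cap the number of targets at $hr$. We again build $h$ blocks, but exchange the roles of sets and elements. Each set $S_j$ becomes $h$ components of criticality $1$. Each element becomes a shared node that monitors the components of the sets containing it. In addition, every component has $2b_2$ private nodes that monitor only this component.

Suppose that instance $i$ is Yes and the others are No. Let P1 occupy all $hM$ shared nodes, and one uniformly random private node for each of the $hM$ components of block $i$. Attacks on these components are detected with probability at least $1/2$. In a No block, $D$ contains fewer than $\delta M$ of the sets $S_j$, because $|D|<M/2$. Thus, at most $h^2\delta M\le hr/2$ components of the No blocks are unmonitored. The loss is therefore at most $3hr/4$, compared with $hr$ without sensors. The optimal protection is at least $hr/4$.

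P2 can target the $hr$ components of one group in block $i$ and disable all their shared nodes. An algorithm with ratio $\rho$ must therefore put at least $\rho hr/4$ sensors on their private nodes, in expectation. Summing over the groups, block $i$ receives at least $\rho hM/8=\rho b_1/16\ge2b_1/h$ sensors in expectation. We conclude as in part~(ii).
\end{proof}

\end{document}
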